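# Cache-Oblivious Prefix Codes for Hierarchical Memory Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Banchhor, Gajjala, Sabharwal and Sen showed how to tune a prefix code to a given *blocking scheme*, that is, to the widths and access costs of the lookup tables that decode it. We ask how much decode time is lost when one code must serve all blocking schemes. The encoder knows only that no table access costs more than $Q\ge1$ times an access to the first table.

The Huffman code can lose a factor $\Omega(Q)$. We show that the best worst-case factor lies between $\sqrt{Q+1}$ and $1+\sqrt{2Q}$, and that it is exactly $\sqrt{Q+1}$ for $Q\ge255$. For schemes with two block levels it is exactly $(1+\sqrt{24Q+25})/6$ for every $Q$.

We then let the oblivious code use a first table that is $s$ bits wider, and determine the loss up to an absolute constant for all $s$ and $Q$. The factor is $\Theta(Q^{1/(2^s+1)})$ for fixed $s$. For $0<\epsilon\le1$, a factor $1+\epsilon$ takes $\log\log(Q+1)+\log(1/\epsilon)\pm O(1)$ extra bits. With one further bit of width, no codeword need be more than one bit longer than in the Huffman code.

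## 1 Introduction

A compressed file is usually encoded once and decoded many times, on machines that the encoder never sees. Fast decoders for prefix codes use lookup tables [MT97]. The first table is indexed by the next few input bits and is kept in fast memory. Longer codewords need further tables, which may lie in much slower memory. Both the table widths and the latencies vary from machine to machine.

Banchhor, Gajjala, Sabharwal and Sen [BGSS20] model such a decoder as follows. An alphabet has $n\ge2$ characters with frequencies $p_1\ge\dots\ge p_n>0$, which we scale to sum to $1$. A prefix tree $T$ has code length $len(T)=\sum_i p_i\,d_T(i)$, where $d_T(i)$ is the depth of character $i$. A *blocking scheme* with $m$ block levels is a sequence
$$BS=\langle(w_1,q_1),\dots,(w_m,q_m)\rangle$$
of positive integer widths and positive access costs. We take the last block to be wide enough for every codeword and write $w_m=\infty$. A character pays $q_j$ for every $j$ such that its depth exceeds $w_1+\dots+w_{j-1}$. The decode time $\delta_{BS}(T)$ is the average payment. The problem COPT$(\Delta)$ of [BGSS20] is to minimize $len(T)$ subject to $\delta_{BS}(T)\le\Delta$.

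The scheme is part of the input to COPT. We study what happens when it is unknown. Let $OPT(BS)=\min_T\delta_{BS}(T)$ be the best decode time of any tree, regardless of its code length. Call $\max_j q_j/q_1$ the *latency ratio* of $BS$.

> **Problem Definition (Oblivious Prefix Tree).** Given the frequencies and a number $Q\ge1$, find one prefix tree $T$ such that $\delta_{BS}(T)\le\alpha\cdot OPT(BS)$ for every scheme $BS$ with at most $m$ block levels and latency ratio at most $Q$. The *price of obliviousness* $\rho(m,Q)$ is the least ratio $\alpha$ that can be achieved for all alphabets and frequencies.

The standard codes do poorly. Suppose that one character has frequency $1/2$ and $2^D-1$ others share the rest equally. The Huffman and Shannon codes give half of the code space to the first character, although all characters would fit in one table of width $D$. For large $D$ their ratio is at least about $1+Q/2$ (Lemma 5.1). Our first theorem shows that the right order is $\sqrt Q$, however many block levels there are.

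**Theorem 1.1.** *Let $Q\ge1$.*

**(a)** *For two block levels, $\rho(2,Q)=\dfrac{1+\sqrt{24Q+25}}{6}$.*

**(b)** *For every $m\ge3$, we have $\sqrt{Q+1}\le\rho(m,Q)\le1+\sqrt{2Q}$.*

**(c)** *For every $m\ge3$ and $Q\ge255$, we have $\rho(m,Q)=\sqrt{Q+1}$.*

Next we ask how much fast memory makes up for not knowing the scheme. For an integer $s\ge0$, let $BS^{+s}$ be $BS$ with $w_1$ replaced by $w_1+s$, so that the first table is $2^s$ times larger. Define $\rho_s(m,Q)$ like $\rho(m,Q)$, with the requirement $\delta_{BS^{+s}}(T)\le\alpha\cdot OPT(BS)$.

**Theorem 1.2.** *Let $m\ge2$, $Q\ge1$, $s\ge0$ and $K=2^s$. Put*
$$\Psi=\max_{J\in\mathbb Z,\ J>K}\Big(1-\frac KJ\Big)\Big((Q+1)^{1/J}-1\Big).$$

**(a)** *We have $1+\Psi\le\rho_s(m,Q)\le1+36\Psi$. In particular, $\rho_s(m,Q)=\Theta(Q^{1/(2^s+1)})$ for each fixed $s$.*

**(b)** *For $0<\epsilon\le1$, the least $s$ with $\rho_s(m,Q)\le1+\epsilon$ is $\log\log(Q+1)+\log(1/\epsilon)\pm O(1)$.*

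Thus one, two and three extra bits reduce the exponent of $Q$ from $1/2$ to $1/3$, $1/5$ and $1/9$.

So far we have measured only decode time. One more bit of width controls the code length as well.

**Theorem 1.3.** *Let $Q\ge1$.*

**(a)** *For $m\ge2$ and $s\ge0$, every alphabet has a single tree $T$ with the following property. For every scheme $BS$ with at most $m$ block levels and latency ratio at most $Q$, and every feasible $\Delta$,*
$$len(T)\le \mathrm{COPT}(\Delta)+1\qquad\text{and}\qquad\delta_{BS^{+(s+1)}}(T)\le\rho_s(m,Q)\cdot\Delta .$$
*No codeword of $T$ is more than one bit longer than in a given Huffman code.*

**(b)** *Without extra width, there is an alphabet on which every tree with code length at most one more than Huffman's has ratio at least $1+Q/33$, even for two block levels.*

*Remark 1.* The trees in Theorems 1.1(b), 1.1(c) and 1.2 do not depend on $m$. Given the target ratio and the sorted frequencies, all the upper bounds in Theorems 1.1 and 1.2 are attained with $O(n)$ arithmetic operations. We count a floor or a logarithm as one operation.

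*Remark 2.* The encoder does need to know $Q$. Without extra width, no tree chosen independently of $Q$ can guarantee a ratio $o(Q)$ (Section 5.1).

### 1.1 Related Work

The closest work is [BGSS20], which gives exact and approximate algorithms for a known scheme. Length-limited coding [LH90, CL26] and coding with general cost functions [FJ14] also optimize for one known constraint or cost. We know of no earlier study of one code against all blocking schemes.

Kontoyiannis and Verdú [KV12] determine the least probability that a codeword exceeds a given length. They note that without the prefix condition one code is optimal for all thresholds, whereas the optimal prefix code depends on the threshold. Theorem 1.1(a) measures the cost of this dependence exactly.

Cover [Cov91] compares the Shannon code with an arbitrary competitor character by character; see [CZ23] for recent results of this kind. Our Lemma 2.3 is a form of his argument, and on its own it gives the ratio $1+Q$. Coding by rank, in the manner of Wyner [Wyn72] and Elias [Eli75], gives ratio $1$ with $\log\log n+O(1)$ extra bits. The number of bits in Theorem 1.2 does not depend on $n$.

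Cache-oblivious algorithms are due to Frigo et al. [FLPR99]. Giving the algorithm more memory than its competitor goes back to Sleator and Tarjan [ST85]. Alstrup et al. [ABD+02] lay out a *fixed* tree within a constant factor of the optimum for every block size. In our problem the tree itself is chosen, and the price is not constant.

We borrow two further ideas. Section 4 selects scales at which the optimal cost changes geometrically, as [ABD+02] does. Lengthening a few codewords to make room for many rare characters is used in [ML01] and in the height-reduction lemma of [BGSS20].

**Organization of the paper.** Section 2 expresses decode time through tail probabilities. Section 3 treats two block levels. Section 4 gives a layered algorithm for arbitrary schemes and proves Theorem 1.2. Section 5 completes the proof of Theorem 1.1, and Section 6 proves Theorem 1.3. Section 7 lists open problems.

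## 2 Preliminaries: tails and Kraft sums

Logarithms are binary, and $x^+=\max(x,0)$. The *mass* of a set of characters is its total frequency, and $R(a)=\sum_{i\ge a}p_i$. We often use the fact that the $h$ lightest of $g$ characters carry at most a fraction $h/g$ of their mass.

The *Kraft sum* of an integer vector $\ell$ is $\sum_i2^{-\ell_i}$. We call $\ell$ a *code* if its Kraft sum is at most $1$. The depths of a prefix tree form a code. Conversely, by Kraft's theorem, every code yields a prefix tree with $d_T(i)\le\ell_i$. We therefore work with codes.

The *tail* of $\ell$ at level $B\ge1$ is $\tau_\ell(B)=\sum_{i:\ell_i>B}p_i$. We scale the access costs so that $q_1=1$. Then
$$\delta_{BS}(\ell)=1+\sum_{j=1}^{m-1}q_{j+1}\,\tau_\ell(w_1+\dots+w_j).\tag{1}$$
A code is *monotone* if $\ell_1\le\dots\le\ell_n$. Sorting the lengths increases no tail. So competitors, and the codes in lower bounds on $\rho_s$, may be assumed monotone.

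**Proposition 2.1** ([KV12, Theorem 1]). *The least tail of a code at level $B$ is $\tau^*(B)=R(2^B)$ if $n>2^B$, and $\tau^*(B)=0$ otherwise.*

Indeed, if $n>2^B$ then at most $2^B-1$ codewords have length at most $B$, and this number can be reached.

Fix a target ratio $\alpha>1$. The *excess* of $\ell$ over $\ell'$ is
$$G(\ell,\ell')=\sum_{B\ge1}\big(\tau_\ell(B)-\alpha\,\tau_{\ell'}(B)\big)^+ .$$
A level with $\tau_\ell(B)\le\alpha\tau^*(B)$ contributes nothing, whatever the code $\ell'$.

**Lemma 2.2.** *Suppose that $\ell$ has Kraft sum at most $2^s$, and that $G(\ell,\ell')\le(\alpha-1)/Q$ for every monotone code $\ell'$. Then $\ell+s$ is a code, and $\delta_{BS^{+s}}(\ell+s)\le\alpha\cdot OPT(BS)$ for every scheme of latency ratio at most $Q$.*

*Proof.* We have $\tau_{\ell+s}(B+s)=\tau_\ell(B)$. By (1), $\delta_{BS^{+s}}(\ell+s)-\alpha\,\delta_{BS}(\ell')\le1-\alpha+Q\,G(\ell,\ell')\le0$. ∎

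Let $S$ be a set of characters with mass $\sigma>0$. Its *Shannon lengths with budget* $\kappa>0$ are $\ell_i=\lceil\log(\sigma/(\kappa p_i))\rceil$ for $i\in S$. Their Kraft sum is at most $\kappa$.

**Lemma 2.3.** *Let $\tau_S(B)$ be the mass of the characters of $S$ whose Shannon length exceeds $B$. Let $\ell'$ be a code with $\sum_{i\in S}2^{-\ell'_i}\le z\kappa$. Then*
$$\sum_{B\ge1}\big(\tau_S(B)-\tau_{\ell'}(B)\big)^+\le\sigma z .$$
*If $z\ge1$, the sum is also at most $\sigma(1+\log z)$.*

*Proof.* The term for $B$ is at most the mass of $\{i\in S:\ell'_i\le B<\ell_i\}$. So the sum is at most $\sum_{i\in S}p_i(\ell_i-\ell_i')^+$.

For all integers $d$ and $c\ge1$ we have $d^+\le c-1+2^{d-c}$. Also $p_i2^{\ell_i}\le2\sigma/\kappa$. Hence the sum is at most $\sigma(c-1+2^{1-c}z)$.

Taking $c=1$ gives the first bound. For the second, choose $c$ with $u=2^{1-c}z\in[1,2)$, and use $u\le1+\log u$. ∎

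## 3 Algorithm for Two Block Levels: Proof of Theorem 1.1(a)

Let $\alpha=(1+\sqrt{24Q+25})/6$, so that $(3\alpha+2)(\alpha-1)=2Q$. Put
$$\omega=\frac{\alpha-1}{Q}=\frac2{3\alpha+2}.$$
By (1), a code $\ell$ has ratio at most $\alpha$ on all the schemes in question if and only if
$$\tau_\ell(B)\le\alpha\tau^*(B)+\omega\qquad\text{for all }B\ge1.\tag{2}$$
Equality at $B$ gives ratio exactly $\alpha$ on $\langle(B,1),(\infty,Q)\rangle$.

**Lower bound.** Take $p=(3\alpha-1,1,1,1)/(3\alpha+2)$ and a monotone code $\ell$. If $\ell_1\ge2$, then $\tau_\ell(1)=1=\alpha\tau^*(1)+\omega$. If $\ell_1=1$, then at least two characters have length more than $2$, so $\tau_\ell(2)\ge\omega=\alpha\tau^*(2)+\omega$. In both cases the ratio is at least $\alpha$.

**Upper bound.** Let $D$ be the least level with $\alpha\tau^*(D)+\omega<1$. Every code satisfies (2) for $B<D$. Put $N=2^D$ and $t=\tau^*(D)$. Then $t<(1-\omega)/\alpha=3\omega/2$.

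If $t\le\omega$, any code with tail $t$ at level $D$ satisfies (2). So assume $t=(1+y)\omega$ with $0<y<1/2$. Let $E>D$ be the least level with $\alpha\tau^*(E)+\omega<t$, and put
$$M=2^E,\qquad\sigma=\tau^*(E),\qquad h=\lfloor2y(N-1)\rfloor,\qquad F=\frac{h+2}{2N},\qquad g=FM-1 .$$
Then $y<F\le1/2$, and $g$ is an integer with $g\ge F(M-N)\ge1$. Define a code as follows.

- Characters $1,\dots,N-1$ get length $D$, except that the $h$ lightest get $D+1$. Their Kraft sum is $1-F$.
- The next $g$ characters, or all the remaining ones if there are fewer, get length $E$.
- Any others share the remaining Kraft sum $1/M$.

At level $D$, the tail is at most $t+2y(1-t)$. This satisfies (2), because $1-t=\omega(3\alpha/2-y)$ gives
$$(\alpha-1)t+\omega-2y(1-t)=\omega(1-2y)(\alpha-y)\ge0 .$$
For $D<B<E$, the tail is at most $t\le\alpha\tau^*(B)+\omega$.

For $B\ge E$, it suffices to show that the second group has mass at least $y\omega$, since the tail is then at most $\omega$.

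- If $\sigma>0$, the $M-N$ characters $N,\dots,M-1$ have mass $t-\sigma>\omega$. The group carries at least a fraction $F>y$ of this.
- If $\sigma=0$, the mass $t$ lies on at most $M-N+1$ characters. Since $F(M-N)\ge1$, the group carries at least a fraction $\frac{F(M-N)}{M-N+1}\ge\frac F{1+F}>\frac y{1+y}$ of it.

This proves Theorem 1.1(a). ∎

*Time complexity.* One pass computes the sums $R(a)$. Only $O(\log n)$ levels have $\tau^*>0$, and the lengths are assigned in a second pass. The total is $O(n)$.

## 4 A Layered Algorithm for Arbitrary Schemes

### 4.1 The layers

We cut the alphabet into layers, starting a new layer whenever the optimal tail has fallen by a factor $\alpha$. Put $\gamma=\alpha-1$.

> **Algorithm 1** (layers).
>
> Set $t_0=1$ and $D_0=0$. For $j=1,2,\dots$, while $t_{j-1}>0$:
>
> 1. Let $D_j$ be the least level with $\alpha\tau^*(D_j)<t_{j-1}$. Set $t_j=\tau^*(D_j)$ and $x_j=\gamma t_j/t_{j-1}$.
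> 2. Layer $j$ consists of the characters $2^{D_{j-1}},\dots,2^{D_j}-1$ if $t_j>0$, and of all remaining characters if $t_j=0$. Let $g_j$ be its size.
> 3. Give its $\lfloor x_jg_j\rfloor$ lightest characters length $D_j+1$, and the others length $D_j$.

The levels $D_j$ strictly increase, and $0\le x_j<1$.

**Lemma 4.1.** *Layer $j$ has Kraft sum at most $1-x_j/2$. Suppose that $\ell$ uses the first $J$ layers and gives the remaining characters Shannon lengths with budget $\kappa$. Then $G(\ell,\ell')\le t_J/\kappa$ for every code $\ell'$. If no characters remain, then $G(\ell,\ell')=0$.*

*Proof.* If $t_j=0$, then $x_j=0$ and $g_j\le2^{D_j}$. Otherwise $g_j\le2^{D_j}-1$, and the Kraft sum is at most $2^{-D_j}\big(g_j(1-x_j/2)+1/2\big)\le1-x_j/2$.

Now let $j\le J$. For $D_{j-1}<B<D_j$ we have $\tau_\ell(B)\le t_{j-1}\le\alpha\tau^*(B)$. At $B=D_j$ we have $\tau_\ell(B)\le t_j+x_jt_{j-1}=\alpha\tau^*(B)$. So only the levels $B>D_J$ contribute. The tails at these levels consist of remaining characters, and Lemma 2.3 applies with $z=1/\kappa$. ∎

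**Upper bound in Theorem 1.1(b).** Take $\gamma=\sqrt{2Q}$ and $J=1$. If $t_1=0$, the excess is zero. Otherwise take $\kappa=x_1/2=\gamma t_1/2$. The Kraft sum is at most $1$, and $G\le2/\gamma=\gamma/Q$. Lemma 2.2 applies. ∎

### 4.2 Upper bound: Proof of Theorem 1.2(a)

Taking $J=2K$ in the definition of $\Psi$ gives
$$\Psi\ge\tfrac12\big((Q+1)^{1/(2K)}-1\big)\ge\frac{\ln(Q+1)}{4K}.\tag{3}$$

**Case I: $K>\log(Q+1)$.** Here $K\ge2$. Take $\alpha=(Q+1)^{2/K}$. If there are at most $K/2$ layers, use them all, and the excess is zero.

Otherwise take $J=\kappa=K/2$. The Kraft sum is at most $K$, and $t_J\le\alpha^{-J}=1/(Q+1)$. Hence
$$G\le\frac2{K(Q+1)}\le\frac{2\ln(Q+1)}{KQ}\le\frac{\alpha-1}Q .$$
By Lemma 2.2,
$$\rho_s(m,Q)\le(Q+1)^{2/K}.\tag{4}$$
With $u=\log(Q+1)/K<1$, we have $\alpha-1=4^u-1\le3u$. By (3) this is at most $18\Psi$.

**Case II: $K\le\log(Q+1)$.** By (3), $\Psi\ge(\sqrt2-1)/2>1/5$. Take $\gamma=6(1+\Psi)\le36\Psi$.

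If $\sum_j(1-x_j/4)\le K$, where the sum is over all layers, use them all. Otherwise let $J$ be the largest index with $\sum_{j\le J}(1-x_j/4)\le K$. Then $J\ge K$. Put $I=J+1$ and $X=\sum_{j\le J}x_j>0$. The sum up to $I$ exceeds $K$, so $X<4(I-K)$.

Use $J$ layers and the budget $\kappa=X/4$. The Kraft sum is at most $J-X/2+X/4\le K$.

Put $u=4(I-K)/J$, which is at least both $X/J$ and $4/J$. By the inequality of arithmetic and geometric means, $t_J=\gamma^{-J}\prod_{j\le J}x_j\le(X/(J\gamma))^J$. Thus
$$G\le\frac4J\Big(\frac XJ\Big)^{J-1}\gamma^{-J}\le u^J\gamma^{-J}.$$
Using $(1+1/J)^{J+1}\le4$ and $J\le(3/2)^{I}$, we get
$$u^J\le\frac J4\,u^I\le J\big(4(1-K/I)\big)^I\le\big(6(1-K/I)\big)^I .$$
Finally, $(1-K/I)Q^{1/I}\le1+\Psi$, so $Qu^J\le\gamma^I$. Hence $G\le\gamma/Q$, and Lemma 2.2 applies. ∎

*Time complexity.* There are $O(\log n)$ layers, and every character receives its length once. The total is $O(n)$.

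### 4.3 Lower bound: Proof of Theorem 1.2(a) and (b)

Fix an integer $J>K$ and a large integer $g$. Put $r=(Q+1)^{1/J}$ and $t_j=(r^{J-j}-1)/Q$ for $0\le j\le J$. For $1\le j\le J$, let class $j$ consist of the characters $2^{g(j-1)},\dots,2^{gj}-1$, sharing the mass $t_{j-1}-t_j$ equally. The frequencies are non-increasing, and $\tau^*(gj)=t_j$.

Take a monotone code $\ell$. Let $\phi_j$ be the fraction of class $j$ with length at most $gj+s$. The Kraft inequality gives $(1-2^{-g})\sum_j\phi_j\le K$. So for some $j$,
$$\phi_j\le\frac{K}{J(1-2^{-g})}<1 .$$
By monotonicity, all characters in later classes have length more than $gj+s$. For $BS=\langle(gj,1),(\infty,Q)\rangle$ we therefore have
$$\frac{\delta_{BS^{+s}}(\ell)}{OPT(BS)}\ge\frac{1+Qt_j+Q(1-\phi_j)(t_{j-1}-t_j)}{1+Qt_j}=1+(1-\phi_j)(r-1).$$
Letting $g\to\infty$ and maximizing over $J$ gives $\rho_s(m,Q)\ge1+\Psi$. The statement for fixed $s$ follows from
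$$\frac{(Q+1)^{1/(K+1)}-1}{K+1}\le\Psi\le(Q+1)^{1/(K+1)} .$$

For part (b), inequality (3) shows that a ratio $1+\epsilon$ requires $K\ge\ln(Q+1)/(4\epsilon)$. Conversely, if $K\ge2\log(Q+1)/\epsilon$, then (4) gives a ratio at most $2^\epsilon\le1+\epsilon$. ∎

## 5 The Exact Price for Three or More Block Levels

### 5.1 Lower bound: Proof of Theorem 1.1(b)

**Lemma 5.1.** *Let $n=2^D\ge4$ and $0<\eta\le1/2$. Let $p_1=1-\eta$, and let the other characters share the mass $\eta$ equally. Let $\ell$ be a monotone code.*

- *If $\ell_1\ge2$, its ratio on $\langle(1,1),(\infty,Q)\rangle$ is $(1+Q)/(1+Q\eta)$.*
- *If $\ell_1=1$, its ratio on $\langle(D,1),(1,Q),(\infty,Q)\rangle$ is at least $1+Q\eta\,\frac{n-2}{n-1}$.*

*Proof.* In the first case $\tau_\ell(1)=1$ and $\tau^*(1)=\eta$.

In the second case $OPT(BS)=1$. Character $i$ makes $\min\{2,(\ell_i-D)^+\}\ge2-2^{D+1-\ell_i}$ accesses beyond the first table. Since $\sum_{i\ge2}2^{-\ell_i}\le1/2$, these numbers sum to at least $2(n-1)-n=n-2$ over $i\ge2$. ∎

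Take $\eta=1/(1+\sqrt{Q+1})$. Then $1+Q\eta=\sqrt{Q+1}$, and letting $n\to\infty$ proves $\rho(3,Q)\ge\sqrt{Q+1}$. This completes the proof of Theorem 1.1(b).

The lemma also proves Remark 2. Given a function $f(Q)=o(Q)$, choose $\eta$ with $f(1/\eta)<(1+1/\eta)/2$. A code with $\ell_1\ge2$ has ratio above $f(Q)$ at $Q=1/\eta$. A code with $\ell_1=1$ has ratio above $f(Q)$ for all large $Q$.

### 5.2 Grafting the rare characters

To meet the lower bound exactly, we must attach the rarest characters at essentially no cost. We make room for them by lengthening a few light codewords. A competitor can give them much more room than we do only by lengthening many of its own codewords. The excess counts the competitor's loss $\alpha$ times.

The next lemma applies to any non-increasing positive weights, whether or not they sum to $1$. We read $\sigma\log(t/\sigma)$ as $0$ when $\sigma=0$.

**Lemma 5.2.** *Let $\alpha\ge16$, $M=2^E$ and $1\le a\le M/2$. Put $t=R(a)$ and $\sigma=\tau^*(E)$, and assume $\alpha\sigma<t$. Let $A=\{a,\dots,M-1\}$ if $\sigma>0$, and $A=\{a,\dots,n\}$ if $\sigma=0$. Given* shifts *$b_a,\dots,b_M\in\{0,\dots,L\}$, put*
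$$X_0=\sum_{i\in A}p_ib_i,\qquad X_1=\sum_{i\in A}p_i(b_i-1)^+ .$$
*Then the characters $a,\dots,n$ can be given lengths with Kraft sum at most $\sum_{i=a}^M2^{-E-b_i}$, whose tails $\tau$ satisfy*
$$\sum_{B\ge E}\big(\tau(B)-\alpha\tau_{\ell'}(B)\big)^+\le\max\Big\{X_0+(L+4-\alpha)\sigma,\ \ X_1+\big(L+4+\log\tfrac t\sigma\big)\sigma\Big\}$$
*for every monotone code $\ell'$.*

*Proof.* If $\sigma=0$, then $n\le M$. Use the lengths $E+b_i$. The sum is at most $X_0$.

Let $\sigma>0$. Put $W(k)=\sum_{i=M-k}^{M-1}p_i$, and note that $W(k)/k$ is non-decreasing. Let $k\ge0$ be the largest integer with $W(k)\le\sigma$. Since $W(M-a)=t-\sigma>\sigma$, we have $k+1\le M-a$, and
$$\sigma<W(k+1)\le\frac{(k+1)t}{M-a}\le\frac{2(k+1)t}M.\tag{5}$$

Give each $i\in A$ the length $E+b_i$, and add one for the $k$ lightest characters of $A$. Each addition frees a Kraft sum of at least $2^{-E-L-1}$. The unused position $M$ provides at least $2^{-E-L}$. We can therefore give $S=\{M,\dots,n\}$ the Shannon lengths with budget
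$$\kappa=(k+2)\,2^{-E-L-1}.$$

Suppose that $\ell'$ has exactly $M-k'$ lengths that are at most $E$. Since $n>M$, we have $1\le k'\le M$. By monotonicity,
$$\tau_{\ell'}(E)=\sigma+W(k'-1)\qquad\text{and}\qquad\sum_{i\in S}2^{-\ell'_i}\le k'/M .$$
Put $y=\max\{1,k'/(k+2)\}$. By (5), $y\le2t/\sigma$. If $y>1$, then
$$W(k'-1)\ge\frac{k'-1}{k+1}\,W(k+1)\ge y\sigma .$$
So $W(k'-1)\ge\sigma\log y$ in all cases.

Consider the levels $B>E$. The characters of $A$ contribute at most $X_1+\sum_{i=M-k}^{M-1}p_i[b_i\ge1]$ to these levels. By Lemma 2.3 with $z=2^{L+1}y$, the characters of $S$ contribute at most $\sigma(L+2+\log y)$.

If the term for $B=E$ is zero, the whole sum is thus at most $X_1+\sigma+\sigma(L+2+\log y)$. As $y\le2t/\sigma$, this is at most the second expression in the maximum.

If the term for $B=E$ is positive, we may drop its positive-part sign. The characters of $A$ contribute at most $X_0+\sigma$ over all levels $B\ge E$, and $S$ contributes at most $\sigma$ at level $E$. So the sum is at most
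$$(X_0+\sigma)+\sigma-\alpha\sigma-\alpha W(k'-1)+\sigma(L+2+\log y)\le X_0+(L+4-\alpha)\sigma .\qquad∎$$

The function $u\mapsto u(c+\log(1/u))$ increases on $(0,1]$ when $c\ge2$. Since $\sigma<t/16$, this gives
$$\sigma\big(c+\log\tfrac t\sigma\big)\le\frac{c+4}{16}\,t\qquad(c\ge2).\tag{6}$$

### 5.3 Upper bound: Proof of Theorem 1.1(c)

Let $\alpha=\sqrt{Q+1}\ge16$ and $\beta=(\alpha-1)/Q=1/(\alpha+1)$. By Lemma 2.2, we need a code $\ell$ with $G(\ell,\ell')\le\beta$ for every monotone code $\ell'$.

Let $D$ be the least level with $\alpha\tau^*(D)<1$. Put $N=2^D$ and $t=\tau^*(D)<1/\alpha$. The levels $B<D$ never contribute. If $t=0$, give every character length $D$, and the excess is zero. So assume $t=R(N)>0$.

#### Case I: $D=1$

The set $U=\{2,\dots,n\}$ has mass $t$ and at least two characters. Regard it as an alphabet in its own right, numbered from $1$, with optimal tails $\tau_U^*$. Let $E\ge1$ be the least level with $\alpha\tau^*_U(E)<t$. Put $M=2^E$ and $\sigma=\tau^*_U(E)$.

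Every code $\ell'$ satisfies $\tau_{\ell'}(B)\ge\tau_U^*(B)$. If $\ell'_1=1$, its lengths on $U$ remain a code after we subtract one from each. In that case $\tau_{\ell'}(B)\ge\tau^*_U(B-1)$ for $B\ge2$.

**(i) Suppose that $t-(\alpha-4)\sigma\le\beta$.** Set $\ell_1=1$. Apply Lemma 5.2 to $U$, with $a=L=1$ and all shifts equal to $1$. This uses a Kraft sum of at most $1/2$, and gives $X_0=t-\sigma$ and $X_1=0$.

The levels $B<E$ contribute nothing, since $\tau_\ell(B)\le t\le\alpha\tau^*_U(B)$ there. By Lemma 5.2 and (6),
$$G\le\max\{t-(\alpha-4)\sigma,\ 9t/16\}\le\beta .$$

**(ii) Suppose that $t>\beta+(\alpha-4)\sigma$.** Set $\ell_1=2$. In $U$, give the first $\lfloor M/4\rfloor$ positions length $E$, and the other positions up to $M$ length $E+1$. If $\sigma>0$, the characters from position $M$ onwards instead get Shannon lengths with budget $1/8$. The Kraft sum is at most $\frac14+\frac58+\frac18=1$. At levels $B>E$, only the characters with Shannon lengths are in the tail.

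First let $\ell'_1=1$. Level $1$ contributes at most $1-\alpha t$. The levels $2\le B\le E$ contribute nothing, since $\tau_\ell(B)\le t\le\alpha\tau_U^*(B-1)$. The levels $B>E$ contribute at most $3\sigma$, by Lemma 2.3 with $z=4$. Hence
$$G\le1-\alpha t+3\sigma\le1-\alpha\beta-\big(\alpha(\alpha-4)-3\big)\sigma\le\beta .$$

Now let $\ell'_1\ge2$. Then $\tau_{\ell'}(1)=1$, so level $1$ contributes nothing. Neither do the levels $2\le B<E$. If $E\ge2$, then $\tau_\ell(E)\le t-(t-\sigma)/4$ and $\tau_{\ell'}(E)\ge\sigma$. The levels $B>E$ contribute at most $4\sigma$, by Lemma 2.3 with $z=8$. Hence
$$G\le\big(\tfrac34t+\tfrac14\sigma-\alpha\sigma\big)^++4\sigma\le\tfrac34t\le\beta .$$

#### Case II: $D\ge2$

Here $N\ge4$. Let $E>D$ be the least level with $\alpha\tau^*(E)<t$, and put $M=2^E$ and $\sigma=\tau^*(E)$.

**The frequent characters.** Put $t'=R(2N+1)\le\tau^*(D+1)$ and
$$\xi=(\alpha-1)t,\qquad\xi'=(\alpha t'-t)^+,\qquad h=\lfloor(N-1)\xi\rfloor,\qquad h'=\lfloor(N-1)\xi'\rfloor .$$
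Then $\xi'\le\xi<1$. Among the characters $1,\dots,N-1$, give the $h'$ lightest length $D+2$, the next $h-h'$ length $D+1$, and the others length $D$. The Kraft sum left for the characters $N,\dots,n$ is
$$F=\frac{4+2h+h'}{4N}.$$

At level $D$ the tail is at most $t+\xi=\alpha t$. If $h'>0$, then $\alpha t'>t$. In that case $E\ge D+2$, and the tail at level $D+1$ is at most $t+\xi'=\alpha t'$. At every other level $B$ with $D<B<E$, the tail is at most $t\le\alpha\tau^*(B)$.

So no level $B<E$ contributes. Also, none of the first $N-1$ characters has length above $E$.

**The shifts.** Set
$$\bar F=\begin{cases}F&\text{if }F\le1/2,\\ 1/2&\text{if }1/2<F<9/16,\\ 9/16&\text{if }F\ge9/16.\end{cases}$$
Define $j\ge0$ by $2^{-j-1}<\bar F\le2^{-j}$, and put $\phi=2-2^{j+1}\bar F\in[0,1)$ and $\Lambda=j+\phi$. Split the positions $N,\dots,M$ into $V=\{N,\dots,2N\}$ and the possibly empty set $V'=\{2N+1,\dots,M\}$.

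**Lemma 5.3.** *There are shifts $b_N,\dots,b_M\in\{0,\dots,\lceil\Lambda\rceil\}$ with $\sum_i2^{-E-b_i}\le\bar F$ such that:*

- *the average of $b_i$ is at most $\Lambda-3/5$ on $V$ and at most $\Lambda$ on $V'$;*
- *the average of $(b_i-1)^+$ is at most $(\Lambda-1)^+$ on each of $V$ and $V'$.*

*Proof.* When $\phi g$ is an integer, the *pattern of size $g$* consists of $\phi g$ shifts equal to $j+1$ and $(1-\phi)g$ shifts equal to $j$. Its average is $\Lambda$, and its Kraft sum is $g\bar F/M$.

If $\bar F\le1/2$, then $j\ge1$ and $4N\bar F$ is an integer, so $\phi N$ is an integer. If $\bar F=9/16$, then $j=0$ and $\phi=7/8$, so $2\phi N$ is an integer. In both cases $V'$ can take the pattern of size $M-2N$. This leaves a Kraft sum of $2N\bar F/M$ for $V$.

If $\bar F\le1/2$, take the pattern of size $N$ and decrease every shift by one. Then replace one shift $j-1$ by two shifts $j$. We obtain $N+1$ shifts, each at most $j$, with Kraft sum $2N\bar F/M$. Their sum is
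$$N(\Lambda-1)+j+1\le(N+1)(\Lambda-1)+2,$$
so their average is at most $\Lambda-3/5$.

If $\bar F=9/16$, use $N$ shifts $0$ and one shift $1$. The Kraft sum fits because $N+\frac12\le\frac98N$. The average is at most $\frac15<\frac78-\frac35$. ∎

Arrange the shifts in non-decreasing order within $V$ and within $V'$. Apply Lemma 5.2 with $a=N$ and $L=\lceil\Lambda\rceil$. This completes the code.

**The excess.** The set $A$ is an initial segment of $N,\dots,M$ with mass $t-\sigma$, and $A\cap V'$ has mass at most $t'$. Give weight zero to the positions outside $A$. In each of $V$ and $V'$ the weights are then non-increasing and the shifts non-decreasing. Chebyshev's sum inequality gives
$$X_0\le(t-\sigma)\big(\Lambda-\tfrac35\big)+\tfrac35t',\qquad X_1\le(t-\sigma)(\Lambda-1)^+ .$$
Using $L<\Lambda+1$, $\alpha\ge16$ and (6) with $c=6$, we obtain from Lemma 5.2
$$G\le\max\Big\{t\big(\Lambda-\tfrac35\big)+\tfrac35t',\ \ t\big((\Lambda-1)^++\tfrac58\big)\Big\}.$$
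From $\alpha t'\le\xi'+t$ we get $(\alpha-1)t'\le\xi'+(\xi-\xi')/\alpha\le\xi'+(\xi-\xi')/16$. Hence $(\alpha-1)G\le\max\{\Phi_1,\Phi_2\}$, where
$$\Phi_1=(\xi-\xi')\big(\Lambda-\tfrac9{16}\big)+\xi'\Lambda,\qquad\Phi_2=\xi\big((\Lambda-1)^++\tfrac58\big).$$

**Lemma 5.4.** *Both $\Phi_1$ and $\Phi_2$ are at most $7/8$.*

*Proof.* There are three ranges of $F$.

(I) *$F\ge9/16$.* Then $\Lambda=7/8$, so $\Phi_1\le\xi\Lambda\le7/8$ and $\Phi_2\le5/8$.

(II) *$1/2<F<9/16$.* Then $\Lambda=1$ and $\Phi_2\le5/8$. We have $\xi'<3/4$, since otherwise $h\ge h'\ge3N/4-1$ and $F>9/16$. Hence $\Phi_1=\frac7{16}\xi+\frac9{16}\xi'<\frac{55}{64}$.

(III) *$F\le1/2$.* Here $\Lambda=j+2-2^{j+1}F$ with $j\ge1$. Maximizing a quadratic in $F$ gives
$$2F\big(\Lambda-\tfrac38\big)\le\frac{(j+13/8)^2}{2^{j+2}}\le\frac{441}{512}<\frac78.\tag{7}$$
Since $h\le N-2$, we have $\xi<\frac{h+1}{N-1}\le\frac{h+2}N\le2F$. So (7) bounds $\Phi_2$.

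For $\Phi_1$, put $Z=2\xi+\xi'=2(\xi-\xi')+3\xi'$. Then
$$\Phi_1\le Z\max\Big\{\frac{\Lambda-9/16}2,\frac\Lambda3\Big\},\qquad Z<\frac{2h+h'+3}{N-1}=4F+\frac{4F-1}{N-1}.$$
If $F\le1/4$, then $Z\le4F$ and $\Lambda\ge2$. So $\Phi_1\le2F(\Lambda-9/16)$, and (7) applies.

If $1/4<F\le1/2$, then $\Lambda=3-4F$, and $N\ge4$ gives $Z\le(11-4\Lambda)/3$. Therefore
$$\Phi_1\le\max\Big\{\frac{(11-4\Lambda)(4\Lambda-9/4)}{24},\ \frac{(11-4\Lambda)\Lambda}9\Big\}\le\max\Big\{\frac{1225}{1536},\frac{121}{144}\Big\}<\frac78 .\qquad∎$$

Since $\alpha\ge16$, Lemma 5.4 gives
$$G\le\frac7{8(\alpha-1)}\le\frac1{\alpha+1}=\beta .$$
This completes Case II and the proof of Theorem 1.1(c). ∎

*Time complexity.* The parameters, and the choice among the cases, are read from the sums $R(a)$. As $M<2n$, the shifts and the number $k$ of Lemma 5.2 are found with $O(n)$ operations.

## 6 Bounding the Code Length: Proof of Theorem 1.3

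**(a)** Let $\ell$ achieve the ratio $\rho_s(m,Q)$ with $s$ extra bits, and let $\ell^H$ be a Huffman code. Put
$$\tilde\ell_i=1+\min\{\ell_i,\ell_i^H\}.$$
Its Kraft sum is at most the average of the two Kraft sums, so $\tilde\ell$ is a code.

Since $\tilde\ell_i\le\ell^H_i+1$, its code length is at most $\mathrm{COPT}(\Delta)+1$. Since $\tilde\ell_i\le\ell_i+1$, we have
$$\delta_{BS^{+(s+1)}}(\tilde\ell)\le\delta_{BS^{+s}}(\ell)\le\rho_s(m,Q)\,OPT(BS).$$
Every feasible $\Delta$ is at least $OPT(BS)$, which proves the claim.

**(b)** Use the alphabet of Lemma 5.1 with $\eta=1/2$. Its Huffman code length is at most $1+D/2$. In any code, the light characters have average length at least $\log(n-1)>D-1$. A code length of at most $2+D/2$ therefore forces $\ell_1\le4$.

Then at most $15n/16$ light characters have length at most $D$. So
$$\tau_\ell(D)\ge\frac{n/16-1}{2(n-1)},$$
which is at least $1/33$ for large $n$. As $\tau^*(D)=0$, the ratio on $\langle(D,1),(\infty,Q)\rangle$ is at least $1+Q/33$. ∎

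## 7 Conclusion and open problems

Not knowing the blocking scheme costs a factor $\Theta(\sqrt Q)$ in worst-case decode time, for any number $m\ge2$ of block levels. A first table that is $\Theta(\log(Q+1))$ times larger reduces this factor to a constant.

We have not determined $\rho(m,Q)$ exactly for $m\ge3$ and $1\le Q<255$, where Theorem 1.1(b) leaves a gap. The threshold $255$ comes from the constants in Lemmas 5.2 and 5.4. The exact value of $\rho_s$ for $s\ge1$ is also open. Finally, our ratios are worst-case over the frequencies. It would be interesting to know whether the best oblivious tree for given frequencies, against all schemes of latency ratio at most $Q$, can be found in polynomial time.
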